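# The Price of Uniformity with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed algorithms are *non-uniform*: all nodes must be given a common upper bound $N$ on the largest identity $m$, and hence on the number $n$ of nodes. Korman, Sereni and Viennot showed that, for problems with a constant-time *pruning algorithm*, this assumption can be removed at essentially no cost in time if messages may be arbitrarily long. They left open whether time and message size can be preserved together.

We show that in general they cannot, and we determine the cost. Consider a deterministic algorithm that requires only $N$ and runs in time $f(N)\le N$. Suppose that it and the pruning algorithm use logarithmic-size messages, and that pruning increases the numbers in the inputs by at most a polynomial in $N$. We turn it into a uniform algorithm with logarithmic-size messages and running time
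$$O\Big(f(m)\,\big(1+\log^* m-\log^* f(m)\big)+2^{\log^* m-\log^*\log^* m}\Big).$$
We construct a problem for which this bound is tight whenever $f$ is a moderately-slow function of $\log\log\log N$, for instance a constant or $\log^* N$. The lower bound holds for $m=n$, even against randomized algorithms with polylogarithmic-size messages.

## 1 Introduction

### 1.1 Background and Motivation

The code of a distributed algorithm often mentions a bound $N$ on the size of the network. This bound fixes the number of rounds, and usually also the format of the messages. An algorithm that needs no such global information is called *uniform*.

Korman, Sereni and Viennot [11] gave a general way to obtain uniform algorithms. They run the non-uniform algorithm with larger and larger guesses. After each run, a pruning algorithm retires the nodes whose outputs can safely be kept. The guesses grow so that the running time doubles from one run to the next, and so the last run dominates.

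This is harmless in the $\mathcal{LOCAL}$ model, where messages are unbounded. Suppose, however, that the algorithm runs in time $\log^* N$ with $\log N$-bit messages. The last guess may then be a tower of height almost $2\log^* n$, and the messages become enormous. Squaring the guess at each step keeps the messages short, but takes $\log\log n$ runs. Section 6.2 of [11] leaves open whether a general transformer can preserve both resources.

As in that question, we treat message size as a complexity measure. Nodes are not told a bandwidth, since that would already give them an estimate of $\log n$.

### 1.2 Previous Work

**Uniform algorithms:** Barenboim and Elkin [3] removed the knowledge of the arboricity from several algorithms. The general transformers are those of [11]. Recently, Balliu *et al.* [2] showed that the complexity of locally checkable problems on trees depends on what is known about $n$. Cruciani *et al.* [8] related such knowledge to computability. These two works concern unbounded messages. We know of no earlier lower bound for the question above.

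**Interior points:** Our transformer makes nearby nodes agree on a guess lying between values they have seen. A similar task, the interior point problem, is well studied in differential privacy [4, 5, 10]. Cohen *et al.* [6] proved that it needs $\tilde\Theta(2^{\log^* J})$ samples on a domain of size $J$ under *cumulative* privacy. Their adjacency relation is the one that arises here.

We borrow two ideas from this line of work. Lemma 1 is a deterministic version of the recursive lower bounds of [5, 6]. The recursion on heights of dyadic intervals in Lemma 3 follows [5, 6, 10], and is akin to that of Cole and Vishkin [7]. We must also control the *number of phases*, which does not appear in those works.

**Other tools:** Ramsey's theorem was applied to local algorithms by Naor and Stockmeyer [13], and to private learning by Alon *et al.* [1]. We combine it with Sperner's lemma, the usual obstruction to set agreement. Our hard graphs adapt the high-girth ordering method of Nešetřil and Rödl [14].

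### 1.3 Our Results

For a time bound $f$, set
$$\Phi_f(m)=f(m)\,\big(1+\log^* m-\log^* f(m)\big)+2^{\log^* m-\log^*\log^* m}.$$
We consider *short pairs*, defined in Section 2. Such a pair consists of a deterministic algorithm that requires only $N$ and a constant-time pruning algorithm. Both use short messages, and pruning increases the numbers in the inputs by at most $N^{O(1)}$.

Theorem 2 transforms every short pair with time bound $f$ into a uniform algorithm with short messages and time $O(\Phi_f(m))$. Theorem 3 gives a matching lower bound when $f$ is *very slow*, that is, moderately-slow as a function of $\log\log\log N$. The hard problem is designed for this purpose. The bound holds for all uniform algorithms solving it with short messages, whether or not they come from a transformer.

| Non-uniform time $f$ | Unbounded messages [11] | Short messages, by squaring | Short messages, this paper |
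|---|---|---|---|
| $1$ | any $\omega(1)$ | $O(\log\log n)$ | $\Theta(2^{\log^* n-\log^*\log^* n})$ |
| $\log^* n$ | $O(f)$ | $O(f\log\log n)$ | $\Theta(2^{\log^* n-\log^*\log^* n})$ |
| $2^{\log^* n}$ | $O(f)$ | $O(f\log\log n)$ | $\Theta(f\log^* n)$ |
| $\log^{(d)} n$, fixed $d\ge2$ | $O(f)$ | $O(f\log\log n)$ | $O(f)$ |

*Table 1. Uniform running time in the worst case over short pairs, when all numbers in the inputs are polynomial in $n$. Here $\log^{(d)}$ is the $d$-fold logarithm.*

**Corollary 1.**

1. *If $f(N)\ge\log^{(d)}N$ for some fixed $d$ and all large $N$, then every short pair with time bound $f$ yields a uniform algorithm with short messages and time $O(f(m))$.*
2. *If $f$ is very slow and no such $d$ exists, then some problem has a short pair with time bound $f$, but no uniform algorithm with short messages and time $O(f(m))$.*
3. *For constant $f$, and for $f=\log^*$, the best uniform time with short messages is $\Theta(2^{\log^* m-\log^*\log^* m})$ in the worst case over short pairs.*

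## 2 Preliminaries

**General definitions:** Logarithms are binary, and $[a,b]$ denotes an interval of integers. Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{i+1}(x)=2^{\mathrm{tow}_i(x)}$. Let $\log^* x$ be the least $i\ge0$ with $\mathrm{tow}_i(1)\ge x$. For $x,y\ge1$,
$$\log^*\mathrm{tow}_i(x)=i+\log^* x,\qquad \log^*(xy)\le\max\{\log^* x,\log^* y\}+O(1).$$

**Functions:** A *time bound* is a non-decreasing integer function with $1\le f(N)\le N$. Specific functions are rounded and truncated to fit this range. As in [11], a positive non-decreasing function $h$ is *moderately-slow* if $h(2i)=O(h(i))$. Such a function is polynomially bounded. A time bound is *very slow* if $f(N)=\Theta(h(\log\log\log N))$ for some moderately-slow $h$.

**Problems and instances:** An instance is a graph $G$ with an input vector $\mathbf x$. The input of a node $v$ is a finite, possibly nested, list of non-negative integers. It contains a unique positive identity $\mathrm{Id}(v)$, by which we name the node. Strings are stored as lists of bits. Let $m$ be the largest identity and $\|\mathbf x\|$ the largest integer in the inputs, so $n\le m\le\|\mathbf x\|$. A problem $\Pi$ specifies which output vectors are solutions. As in [11], the family $\mathcal F$ of instances is closed under taking subgraphs.

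**Algorithms:** Computation is synchronous and local computation is free. A node initially knows its input and the identities of its neighbors. In each round it may send a separate message to each neighbor. A uniform algorithm has *short messages* if they have $O(\log\|\mathbf x\|)$ bits. In the usual case $\|\mathbf x\|=n^{O(1)}$, this is $O(\log n)$.

A non-uniform algorithm $\mathcal A$ also receives a guess $N\ge2$, common to all nodes. The guess is *good* if $N\ge m$. The algorithm *has time bound $f$* if, given a good guess, it solves any instance in $\mathcal F$ in $O(f(N))$ rounds. This covers algorithms that take an upper bound on $n$ and assume that identities are polynomial in that bound.

**Pruning algorithms [11]:** A pruning algorithm $\mathcal P$ is a uniform deterministic constant-time algorithm. Given $(G,\mathbf x)\in\mathcal F$ and a tentative output $\hat{\mathbf y}$, it *prunes* a set $W$ of nodes. It may modify the inputs of the other nodes, except for their identities, and it returns an instance $(G-W,\mathbf x')\in\mathcal F$. Two properties are required.

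- *Solution detection:* if $\hat{\mathbf y}$ is a solution, every node is pruned.
- *Gluing:* every solution of $(G-W,\mathbf x')$, completed by $\hat{\mathbf y}$ on $W$, is a solution of $(G,\mathbf x)$.

By induction, if repeated calls to $\mathcal P$ prune every node, then the outputs held by the nodes when they were pruned form a solution.

**Short pairs:** Let $\mathcal A$ be deterministic. A tentative output is *$N$-generated* if each entry is either empty or the output of that node in a run of $\mathcal A$ on an induced sub-instance, with a good guess at most $N$. The pair $(\mathcal A,\mathcal P)$ is *short* if both of the following hold.

1. With a good guess $N$, Algorithm $\mathcal A$ sends messages of $O(\log(N+\|\mathbf x\|))$ bits.
2. On an $N$-generated tentative output, $\mathcal P$ sends messages of $O(\log(N+\|\mathbf x\|))$ bits, and $\|\mathbf x'\|\le\|\mathbf x\|+N^{O(1)}$.

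For example, the pruning algorithms of [11] for MIS and ruling sets satisfy Condition 2. They need only constant-size messages and leave the inputs unchanged.

**Two classical results:** The first follows from the Erdős–Rado bound [9]. Let $Q\ge2$ and $t\ge u\ge2$. If the $u$-subsets of a set of size at least $\mathrm{tow}_u(2Q^2t^2)$ are colored with $Q$ colors, then some $t$-subset has all its $u$-subsets of one color.

The second is Sperner's lemma for the Freudenthal–Kuhn triangulation (see [12]). Suppose that each non-negative integer vector $\mu=(\mu_0,\dots,\mu_k)$ with sum $r\ge1$ is labeled by an index $i$ with $\mu_i>0$. Then there are $k+1$ such vectors, with distinct labels, whose corresponding partial sums differ pairwise by at most $1$.

## 3 Schedules

### 3.1 Overview

A node may safely use a guess that is large enough for its close neighborhood and not much larger than some identity it has heard of. Nearby nodes that run at the same time must use the same guess. We therefore split the nodes into phases, so that nearby nodes of one phase agree. Exploring the network costs time, and so does each phase. This section studies the trade-off between the two.

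### 3.2 Definition and Examples

A *profile* is a non-decreasing sequence $a=(a_1,\dots,a_r)$ of elements of $[0,J-1]$. One may think of $a_i$ as the largest value seen within distance $i$. The graph $H(J,r)$ has the profiles as vertices. Two profiles $a$ and $b$ are adjacent if
$$a_i\le b_{i+1}\quad\text{and}\quad b_i\le a_{i+1}\qquad\text{for all }i<r.$$
Every profile is adjacent to itself. By induction,
$$\mathrm{dist}(a,b)\le d\quad\Longrightarrow\quad a_i\le b_{i+d}\ \text{ for all } i\le r-d.\tag{1}$$

A *$k$-schedule* gives each profile a *value* $g(a)\in[a_1,a_r]$ and a *phase* $c(a)\in[1,k]$, so that adjacent profiles with the same phase have the same value.

**Observation 3.1.**

1. *If $H(J,r)$ has a $k$-schedule, so does $H(J',r')$ for $J'\le J$ and $r'\ge r$.*
2. *$H(J,1)$ has a $k$-schedule if and only if $k\ge J$.*
3. *If $J\ge2$, then $H(J,r)$ has no $1$-schedule.*
4. *$H(J,J)$ has a $2$-schedule.*

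*Proof.* For Item 1, apply the schedule to the first $r$ entries. For Item 2, the graph is complete and all values are forced.

For Item 3, the graph is connected, since $a$ is adjacent to $(a_2,\dots,a_r,J-1)$. A $1$-schedule would thus use a single value, whereas distinct constant profiles need distinct values.

For Item 4, let $g(a)$ be the least $j\in[0,J-1]$ with $a_{J-j}\le j$. The integer $j=a_J$ satisfies this inequality, and any $j$ satisfying it is at least $a_1$. Hence $g(a)\in[a_1,a_J]$. If $b$ is adjacent to $a$ and $j=g(a)<J-1$, then $b_{J-j-1}\le a_{J-j}\le j$, so $g(b)\le j+1$. Values of adjacent profiles therefore differ by at most $1$, and their parity can serve as the phase. ∎

**Theorem 1.** *If $H(J,r)$ has a $k$-schedule, then*
$$\log^* J\le\log r+\log^* k+O(1),\tag{2}$$
$$\log^* J\le k+\log^*(kr)+O(1).\tag{3}$$
*Conversely, let $X\in[1,J]$ and $L=1+\log^* J-\log^* X$. Then $H(J,r)$ has a $k$-schedule*

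- *(a) for some $k=O(X+L)$ and $r=O(2^L)$; and*
- *(b) for some $k=O(L)$ and $r=O(X2^L)$.*

The next two subsections prove this theorem.

### 3.3 Lower Bounds

We first show that doubling the length of the profiles gains only about one exponential.

**Lemma 1.** *Let $J\ge\max\{2,r\}$. If $H(2^{J^3},2r)$ has a $k$-schedule, so does $H(J,r)$.*

*Proof.* Let $(g,c)$ be the given schedule, and set $B=2^{J^2}>J^r$. We choose nested intervals $I_0\supset\dots\supset I_{J-1}$ with $|I_j|=B^{J-j}$, starting from $I_0=[0,2^{J^3}-1]$. To a profile $a$ of $H(J,r)$ we associate
$$\phi(a)=(\min I_{a_1},\dots,\min I_{a_r},\max I_{a_r},\dots,\max I_{a_1}).$$
Once $I_0,\dots,I_j$ are chosen, $\phi(a)$ is defined for all $a$ with $a_r\le j$. There are fewer than $B$ such profiles. Split $I_j$ into $B$ equal intervals, and let $I_{j+1}$ be one that contains none of their values $g(\phi(a))$.

The map $\phi$ preserves adjacency. Indeed, for adjacent $a,b$ and $i<r$, nestedness gives
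$$\min I_{a_i}\le\min I_{b_{i+1}},\qquad \min I_{a_r}\le\max I_{b_r},\qquad \max I_{a_{i+1}}\le\max I_{b_i},$$
and the same holds with $a$ and $b$ exchanged.

Let $g'(a)$ be the largest $j$ with $g(\phi(a))\in I_j$. Since $g(\phi(a))\in I_{a_1}$, we have $g'(a)\ge a_1$. The choice of the intervals gives $g'(a)\le a_r$. Finally, $g'(a)$ depends only on $g(\phi(a))$. So $(g',c\circ\phi)$ is a $k$-schedule. ∎

To deduce (2), set $J_0=k+1$ and $J_{i+1}=2^{J_i^3}$. Then $J_i\ge\max\{2,2^i\}$. By Observation 3.1 and Lemma 1, no graph $H(J_i,2^i)$ has a $k$-schedule. Since $4J_{i+1}^3\le2^{4J_i^3}$, we have $J_i\le\mathrm{tow}_i(4(k+1)^3)$. If $H(J,r)$ has a $k$-schedule, then $J<J_{\lceil\log r\rceil}$, and (2) follows.

**Lemma 2.** *Let $Q=(k+1)^{(r+1)^{k+1}}$. If $J\ge\mathrm{tow}_{k+1}(2Q^2(2k+3)^2)$, then $H(J,r)$ has no $k$-schedule.*

*Proof.* Suppose that $(g,c)$ is one. For a set $y=\{y_0<\dots<y_k\}$ and a vector $\mu$ as in Sperner's lemma, let $a(y,\mu)$ be the profile with $\mu_i$ copies of $y_i$. Color $y$ by recording, for every $\mu$, how many elements of $y$ are at most $g(a(y,\mu))$. Each count lies in $[1,k+1]$, so at most $Q$ colors are used. Hence there is a homogeneous set
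$$e_0<y_0<e_1<y_1<\dots<e_k<y_k<e_{k+1}.$$
Fix $y=\{y_0,\dots,y_k\}$, and label $\mu$ by the index $i$ with $e_i\le g(a(y,\mu))<e_{i+1}$.

Suppose that $\mu_i=0$. Replacing $y_i$ by $e_i$ or by $e_{i+1}$ does not change the profile, and the two resulting sets have the same color. Thus $e_i\le g(a(y,\mu))$ if and only if $e_{i+1}\le g(a(y,\mu))$. So the label of $\mu$ is not $i$.

Sperner's lemma now gives $k+1$ profiles with distinct values. For every threshold, their numbers of entries at or below it differ by at most $1$. They are therefore pairwise adjacent, and need $k+1$ phases. ∎

Taking $\log^*$ of the bound in Lemma 2 gives (3).

### 3.4 Constructions

The next lemma gains an exponential by roughly doubling the length, while adding few phases.

**Lemma 3.** *Let $K\ge1$ be an integer. If $H(J,r)$ has a $k$-schedule, then $H'=H(2^{J-1},2r+8K+1)$ has a $(k+\lceil k/K\rceil+1)$-schedule.*

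*Proof.* Let $(g,c)$ be the given schedule. Set $s=2K$, $q=s+r$ and $p=q+s$. Index the profiles of $H'$ as $(a_{-p},\dots,a_p)$, and write $Y_i(a)=[a_{-i},a_i]$. By (1), $Y_i(a)\subseteq Y_{i+d}(b)$ whenever $\mathrm{dist}(a,b)\le d$ and $i+d\le p$.

A *block of height $z$* is an interval of the form $[j2^z,(j+1)2^z-1]$. Two blocks that meet are nested. For $i\in[1,r]$, let $\psi(a)_i$ be the height of the smallest block containing $Y_{s+i}(a)$. Then $\psi$ maps $H'$ to $H(J,r)$ and preserves adjacency. We call $c(\psi(a))$ the *old phase* of $a$.

Let $D(a)$ be the block of height $g(\psi(a))$ containing $a_0$. As $\psi(a)_1\le g(\psi(a))\le\psi(a)_r$, the block $D(a)$ contains $Y_{s+1}(a)$, and no half of it contains $Y_q(a)$. (A block of height $0$ has no halves.)

*Central profiles.* Call $a$ *central* if no half of $D(a)$ contains $Y_s(a)$. In that case $D(a)$ is the smallest block containing $Y_s(a)$. We give $a$ as value the least element of the upper half of $D(a)$, or the only element of $D(a)$ if its height is $0$. This value lies in $Y_s(a)$.

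If $a$ and $b$ are adjacent and central, then $Y_s(a)\subseteq Y_{s+1}(b)\subseteq D(b)$. Hence $D(a)\subseteq D(b)$, and by symmetry $D(a)=D(b)$. One new phase therefore serves all central profiles.

*Two candidate values.* If $a$ is not central, let $E(a)$ be the half of $D(a)$ containing $Y_s(a)$. Recall that $Y_q(a)\not\subseteq E(a)$. Adjacent non-central profiles $a,b$ with the same old phase satisfy $E(a)=E(b)$, since these blocks have the same height and both contain $a_0$.

Let $A$ be the set of non-central profiles $b$ with $b_p<\max E(b)$. Let $t(a)$ be the distance from $a$ to $A$ in $H'$, which is infinite if $A$ is empty. For non-central $a$, we claim that

- if $t(a)\ge1$, then $\max E(a)\in[a_{-p},a_p]$;
- if $t(a)\le s$, then $\min E(a)\in[a_{-p},a_p]$.

The first assertion follows from the definition of $A$. For the second, take $b\in A$ within distance $s$ of $a$. As $a_0\in Y_s(b)\subseteq E(b)$, the blocks $E(a)$ and $E(b)$ are nested.

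Suppose that $E(a)\subseteq E(b)$. Since $b_q<\max E(b)$ and $Y_q(b)\not\subseteq E(b)$, we obtain
$$a_{-p}\le b_{-q}<\min E(b)\le\min E(a).$$
Suppose instead that $E(b)\subseteq E(a)$. Then $a_q\le b_p<\max E(a)$, and hence $a_{-q}<\min E(a)$. In both cases $a_{-p}\le\min E(a)\le a_0$, as claimed.

*Switching between the candidates.* Different old phases will switch at different distances from $A$. Name the old phases by distinct pairs $(\alpha,\beta)\in[1,K]\times[1,\lceil k/K\rceil]$. A non-central profile $a$ with old phase $(\alpha,\beta)$ gets the value $\min E(a)$ if $t(a)\le2\alpha$, and $\max E(a)$ otherwise. By the claim, this value is admissible. The profile keeps its old phase unless $t(a)=2\alpha$, in which case it moves to a new phase named $\beta$.

Adjacent profiles have distances to $A$ that differ by at most $1$, or are both infinite. If they keep the same old phase $(\alpha,\beta)$, both distances are therefore on the same side of $2\alpha$, and the values agree. If they move to the same new phase from $(\alpha,\beta)$ and $(\alpha',\beta)$, then $|2\alpha-2\alpha'|\le1$. So they had the same old phase, and both take the minimum of the same block. ∎

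To prove (a) and (b), start from a $k_0$-schedule of $H(X+2,r_0)$. By Observation 3.1, we may take $(k_0,r_0)=(X+2,1)$ or $(k_0,r_0)=(2,X+2)$. Apply Lemma 3 a total of $L$ times, with $K=i^2$ at step $i$.

After step $i$, the first argument of $H$ is at least $\mathrm{tow}_i(X)+2$. After step $L$ it therefore exceeds $J$. The other parameters satisfy
$$k_i\le(1+i^{-2})k_{i-1}+2,\qquad r_i=2r_{i-1}+8i^2+1.$$
Both $\prod_i(1+i^{-2})$ and $\sum_i2^{-i}(8i^2+1)$ converge. Hence $k_L=O(k_0+L)$ and $r_L=O(r_02^L)$. This completes the proof of Theorem 1.

## 4 The Transformer

Fix a time bound $f$. For $M\ge2$, let
$$\Psi(M)=\min\{\,r+kf(M)\;:\;H(M,r)\text{ has a }k\text{-schedule}\,\}.$$
This function is non-decreasing, and it tends to infinity by (2).

**Observation 4.1.** $\Psi(M)=O(\Phi_f(M))$.

*Proof.* Let $\Lambda=\log^* M$. If $f(M)\le4^\Lambda$, apply Theorem 1(a) with $X=\Lambda$. This gives $r=O(2^{\Lambda-\log^*\Lambda})$ and $k=O(\Lambda)$. In this case $\log^* f(M)\le\log^*\Lambda+O(1)$, so $k=O(1+\Lambda-\log^* f(M))$.

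Otherwise, apply Theorem 1(b) with $X=\lceil\sqrt{f(M)}\,\rceil$. This gives $k=O(1+\Lambda-\log^* f(M))$ and $r=O(2^\Lambda\sqrt{f(M)})=O(f(M))$. ∎

**Theorem 2.** *Let $(\mathcal A,\mathcal P)$ be a short pair for $\Pi$ and $\mathcal F$, with time bound $f$. Then $\Pi$ has a uniform deterministic algorithm on $\mathcal F$ with short messages and running time $O(\Phi_f(m))$.*

*Proof.* Assume $m\ge2$. Let $\tau-1$ be the running time of $\mathcal P$, and set $\sigma=2\tau+1$. The *level* of a node $v$ is the least $j\ge0$ with $2^{2^j}\ge\mathrm{Id}(v)$. For this $j$ we have $2^{2^j}\le2m^2$.

We first describe a procedure $\mathcal B_M$. It uses a $k$-schedule $(g,c)$ of $H(M,r)$ attaining $\Psi(M)$. Nodes with identity greater than $M$ take part only in the calls to $\mathcal P$, and are treated as absent otherwise. All other nodes have levels in $[0,M-1]$.

1. By flooding maxima for $r\sigma$ rounds, each node $v$ computes a profile $a(v)$. Its $i$-th entry is the largest level within distance $i\sigma$ of $v$.
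2. For each phase $z=1,\dots,k$, the unpruned nodes do the following.
   - Each node $v$ with $c(a(v))=z$ floods the value $g(a(v))$ to distance $\tau$. Let $U$ be the set of nodes reached, including the senders.
   - The subgraph induced by $U$ runs $\mathcal A$. A node reached by the value $j$ uses the guess $\min\{2^{2^j},M\}$. This step is allotted $O(f(M))$ rounds.
   - Nodes outside $U$ take the empty tentative output, and $\mathcal P$ is run on the whole current instance.

Nodes at distance at most $\sigma$ have adjacent profiles, and pruning never decreases distances. If two floods of one phase reach equal or adjacent nodes, their senders are within distance $\sigma$, so the floods carry the same value. Each component of $G[U]$ thus uses a single guess. This guess is good for the component, since $g(a(v))\ge a(v)_1$ bounds the level of every node reached from $v$. Hence $\mathcal A$ solves each component in the allotted time.

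Suppose that $M\ge m$, and let $v$ be a node that is still present when its phase starts. Its component of $G[U]$ contains its whole ball of radius $\tau$ in the current graph. If $\mathcal P$ were run on that component alone, it would prune $v$, by solution detection. Node $v$ has the same view in the actual call, so it is pruned. Thus $\mathcal B_M$ prunes every node when $M\ge m$. For every $M$, it takes $O(\Psi(M))$ rounds, on a timetable that depends only on $M$.

The uniform algorithm runs in iterations. Iteration $i$ executes $\mathcal B_M$ for the largest $M$ with $\Psi(M)\le2^i$, if there is one. All nodes are pruned by the end of the first iteration with $2^i\ge\Psi(m)$. The output is correct by gluing, and the total time is $O(\Psi(m))=O(\Phi_f(m))$.

It remains to bound the messages. Although $M$ may be huge, it is never sent. Each flooded value is at most the level of some node, because $g(a)\le a_r$. So every guess is at most $2m^2$, and all tentative outputs are $2m^2$-generated. There are $m^{O(1)}$ calls to $\mathcal P$, so the numbers in the inputs stay below $\|\mathbf x\|+m^{O(1)}$. Every message therefore has $O(\log\|\mathbf x\|)$ bits. ∎

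## 5 A Matching Lower Bound

### 5.1 The Relay Problem

In the problem below, two neighbors may *link* by agreeing on a word length and exchanging one word of data. Short messages prevent them from choosing a very large length. Nodes must also relay tokens along prescribed paths, which will make each phase cost about $f$ rounds.

**Inputs:** Besides its identity, a node $v$ holds a counter $\kappa(v)$, a bit string $s(v)$ and finitely many rules. The string is read as if padded with zeros. For each identity $z$, node $v$ holds at most one *rule of $(v,z)$*. A rule is a non-negative integer constant, an *inner* rule or an *outer* rule. Inner and outer rules name an identity, called their *source*.

If $(v,z)$ has an inner rule whose source $u$ is a neighbor of $v$, then its *depth* is one more than the depth of $(u,v)$. Otherwise its depth is $0$. The family $\mathcal F_f$ consists of the instances in which every pair $(v,z)$ has finite depth at most $f(\mathrm{Id}(v))$. This family is closed under deleting nodes, edges or rules, and under replacing rules by constants.

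**Outputs:** A node $v$ outputs

- a rank $\mathrm{rk}(v)$ and a word length $w(v)$;
- a set $F(v)$ of identities, with a binary word for each of them;
- a finite table of tokens $t(v,z)$.

All numbers are non-negative integers. Missing or malformed fields are read as zero or empty.

Write $u\prec v$ if $(\mathrm{rk}(u),\mathrm{Id}(u))$ precedes $(\mathrm{rk}(v),\mathrm{Id}(v))$ lexicographically. An edge $uv$ is *linked* if $u\in F(v)$ and $v\in F(u)$. A rule at $v$ with source $u$ is *active* if $u$ is a neighbor of $v$ and one of the following holds:

- the rule is inner, and $uv$ is linked or $u\prec v$;
- the rule is outer, $uv$ is not linked, and $u\prec v$.

The output is a solution if every node $v$ satisfies three conditions.

- **(R1)** We have $\mathrm{rk}(v)\ge\kappa(v)$ and $w(v)\ge\log\mathrm{Id}(v)$, and $F(v)$ contains only neighbors of $v$.
- **(R2)** If $uv$ is linked, then $w(u)=w(v)$, and the word that $v$ outputs for $u$ consists of the first $w(v)$ bits of $s(u)$.
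- **(R3)** If the rule of $(v,z)$ is a constant, then $t(v,z)$ equals it. If it is an active rule with source $u$, then $t(v,z)=t(u,v)$.

**Lemma 4.** *For every time bound $f$, the relay problem on $\mathcal F_f$ has a short pair with time bound $f$.*

*Proof.* Given a good guess $N$, Algorithm $\mathcal A$ sets $\mathrm{rk}(v)=\kappa(v)$ and $w(v)=\lceil\log N\rceil$. It links every edge and exchanges the words. No outer rule is then active.

Each token starts at its prescribed constant, or at $0$ if it has none. In each round, $v$ sends $t(v,u)$ to each neighbor $u$ and applies its active rules. After $d$ rounds, the tokens of depth at most $d$ are final. So $f(N)$ rounds suffice, with messages of $O(\log(N+\|\mathbf x\|))$ bits.

Algorithm $\mathcal P$ takes two rounds. First, $v$ sends each neighbor $u$ its rank, its word length, the first $w(v)$ bits of $s(v)$, the token $t(v,u)$, and whether $u\in F(v)$. The set $W$ consists of the nodes satisfying (R1)–(R3), and these announce themselves in the second round. Then each $v\notin W$ makes two changes for every neighbor $u\in W$. It replaces $\kappa(v)$ by $\max\{\kappa(v),\mathrm{rk}(u)+1\}$, and it replaces each of its rules with source $u$ by the constant $t(u,v)$. The new instance is in $\mathcal F_f$.

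Solution detection is immediate. For gluing, combine a solution of the new instance with the tentative output on $W$. Consider an edge $uv$ with $u\in W$ and $v\notin W$. By (R1) in the new instance, this edge is not linked and $u\prec v$. It therefore imposes nothing on $u$. On $v$ it imposes only the copying of $t(u,v)$, which the new constants enforce. All other conditions are inherited from the two outputs.

Finally, in an $N$-generated output, ranks and tokens are at most $\|\mathbf x\|$ and word lengths are at most $\lceil\log N\rceil$. So $\mathcal P$ sends messages of the required size, and $\|\mathbf x'\|\le\|\mathbf x\|+1$. ∎

For unbounded $f$, Theorem 1 of [11] now gives a uniform $O(f(m))$-round algorithm with unbounded messages. The loss established below is thus due to message size.

Call an $n$-node instance of $\mathcal F_f$ *standard* if it is connected, its identities are $1,\dots,n$, it has $\|\mathbf x\|=n$, and each string $s(v)$ has at most $n$ bits.

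**Theorem 3.** *Let $f$ be very slow, and let $C\ge1$ be an integer. Let $\mathcal U$ be a uniform algorithm, possibly randomized. Suppose that, for all large $n$, it never sends a message longer than $(\log n)^C$ bits on a standard $n$-node instance.*

*If $n$ is large and $\mathcal U$ solves the relay problem on each standard $n$-node instance within $R$ rounds with probability at least $1/2$, then $R=\Omega(\Phi_f(n))$.*

The rest of this section proves Theorem 3, by showing that $\mathcal U$ forces the existence of a schedule.

### 5.2 The Hard Graph

We may assume that $1\le R\le\Phi_f(n)$. Set $\lambda=\log\log\log n$ and
$$w_0=\big\lceil2^{2^{\lambda/2}}\big\rceil+1,\qquad w_{j+1}=w_j^{C+4},\qquad n_j=2^{w_j},\qquad J=\Big\lfloor\frac{\lambda}{4\log(C+4)}\Big\rfloor.$$
For large $n$ we have $\log\log w_J\le\lambda$ and $2^\lambda\le w_0$. Hence $n_J\le n$ and $w_J\le\log n\le n_0$. Next, set
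$$T=f(n_0/2),\qquad r=R+3,\qquad k=\lceil r/T\rceil,\qquad \ell=(k+1)T\ge R+4.$$
Since $f$ is very slow and $\log\log\log(n_0/2)\ge\lambda/2$, we have $T=\Theta(f(n))$. Moreover, $J$, $T$, $r$, $k$ and $\ell$ are all at most $\lambda^{O(1)}$.

We shall prove that $H=H(J,r)$ has a $k$-schedule. **Assume, for a contradiction, that it has none.**

Let $\eta\le J^r$ be the number of profiles, and set $\delta=(2\eta^2JT)^{-\ell}$. As $\log w_0\ge2^{\lambda/2}$,
$$\ell,\ \eta,\ 1/\delta\ \le\ 2^{\lambda^{O(1)}}=w_0^{o(1)}.\tag{4}$$
Take $\nu$ *core nodes*, where $\nu$ is a multiple of $\eta$ with $n_0^{1/5}\le\nu\le n_0^{1/4}$. Give each core node a profile, called its *type*, using each profile $\nu/\eta$ times.

A *plan* consists of a linear order on the core nodes and, for each core node $v$ of type $a$, a value $\gamma(v)\in[a_1,a_r]$. A *route* is a sequence $(v_1,\dots,v_\ell)$ of distinct core nodes in which consecutive types are adjacent in $H$. A route is *live* for a plan if it is increasing in the order and
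$$\gamma(v_{iT})\ne\gamma(v_{iT+1})\qquad\text{for every }i\in[1,k].$$

**Lemma 5.** *Every plan has at least $\delta\nu^\ell$ live routes.*

*Proof.* For each type $a$, let $g(a)$ be a most frequent value among the nodes of that type, and keep only the nodes with that value. Each type keeps at least $\eta q$ nodes, where $q=\lfloor\nu/(\eta^2J)\rfloor\ge T$.

Scan the kept nodes in increasing order. As soon as a type $a$ that has not been served has occurred $q$ times since the last cut, let $X_a$ be these $q$ nodes, declare $a$ served, and make a cut. An unserved type loses fewer than $q$ nodes at each cut, so every type is eventually served. The sets $X_a$ lie in disjoint intervals of the order, and this orders the types.

We now use the Gallai–Roy argument. Consider the increasing paths of $H$ along which $g$ changes at every step. Let $c(a)$ be the largest number of vertices on such a path ending at $a$. Adjacent types with different values of $g$ have different values of $c$. As $(g,c)$ is not a $k$-schedule, one of these paths has $k+1$ vertices $a^0,\dots,a^k$.

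Any choice of $T$ nodes from each $X_{a^i}$, listed in increasing order, is a live route. The number of choices is $\binom qT^{k+1}\ge(q/T)^\ell\ge\delta\nu^\ell$. ∎

**Lemma 6.** *There is a set $\mathcal R$ of at most $\nu^2$ routes that contains a live route for every plan. Viewed as paths, these routes are edge-disjoint, and their union has maximum degree at most $w_0^2$ and girth greater than $2\ell$.*

*Proof.* We add routes one at a time, for at most $Z=\lceil2\nu w_0/\delta\rceil\le\nu^2$ steps. Call a sequence of $\ell$ core nodes *eligible* if, in the current graph, its entries have degree at most $w_0^2-2$ and are pairwise at distance greater than $2\ell$.

Adding an eligible route preserves edge-disjointness and the degree bound. It also preserves the girth bound, because a new cycle contains an old path between two distinct nodes of the route.

By (4), at most $2Z\ell/(w_0^2-1)\le\nu w_0^{-1+o(1)}$ nodes have degree greater than $w_0^2-2$. Each ball of radius $2\ell$ has at most $w_0^{4\ell+2}\le\sqrt\nu$ nodes. The fraction of sequences that are not eligible is thus at most
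$$\ell\,w_0^{-1+o(1)}+\ell^2/\sqrt\nu\le\delta/2.$$
By Lemma 5, each plan has at least $\delta\nu^\ell/2$ eligible live routes. By averaging, some eligible route is live for at least a fraction $\delta/2$ of the plans not yet covered. We add that route.

There are at most $(\nu J)^\nu\le2^{\nu w_0}$ plans, and $2^{\nu w_0}(1-\delta/2)^Z<1$. So all plans are covered within $Z$ steps. ∎

### 5.3 The Hard Instances

We build a random instance $I$ on the union of the routes in $\mathcal R$.

**Identities:** Core nodes receive distinct identities, those of type $a$ being taken from $[n_{a_1}/2+1,\,n_{a_1}]$. The unused identities of $[1,n]$ form a path, the *spine*, in increasing order. The $i$-th core node is joined to the spine node with identity $3\ell i$. This is possible since $3\ell(\nu+1)\le n_0/2$.

A path between core nodes that uses the spine has length greater than $3\ell$. Together with the girth bound, this shows that every route of $\mathcal R$ is a shortest path.

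**Inputs:** All counters are $0$. Spine nodes have empty strings and no rules. Each core node gets a uniformly random string of $w_J$ bits. For each route $(v_1,\dots,v_\ell)\in\mathcal R$, we set the following rules.

- The rule of $(v_1,v_2)$ is a uniformly random constant in $[1,\nu^3]$, called the *secret* of the route.
- For $i\in[2,\ell-1]$, the rule of $(v_i,v_{i+1})$ has source $v_{i-1}$. It is outer if $T$ divides $i-1$, and inner otherwise.

All random choices are independent. Since the routes are edge-disjoint, no pair receives two rules. Depths are less than $T=f(n_0/2)$, and core identities exceed $n_0/2$. So $I$ belongs to $\mathcal F_f$, and it is standard.

For $j<J$, obtain $I_j$ from $I$ by deleting the nodes with identity greater than $n_j$ and the rules that mention them. What remains of the spine is an initial segment containing all attachment points, so $I_j$ is connected. Since $\nu^3\le n_0$ and $w_J\le n_0$, it is a standard instance with $n_j$ nodes.

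### 5.4 Completing the Proof

Run $\mathcal U$ on $I$ for $R$ rounds, reading the output of an unfinished node as empty. We bound the probabilities of two events.

**Long words:** Let $\mathcal E_1$ be the event that some core node $v$, of type $a$ say, outputs for a core neighbor $u$ a word beginning with the first $w_{a_r+1}$ bits of $s(u)$.

Fix $v$ and $u$, and set $j=a_r$. By (1), a core node within distance $R+2=r-1$ of $v$ has a type $b$ with $b_1\le j$. Its identity is therefore at most $n_j$. Spine nodes within that distance have identities at most $n_0/2$.

Rules mention only neighbors, so the nodes within distance $R+1$ of $v$ have the same inputs and neighbors in $I$ and in $I_j$. With the same random bits, $v$ receives the same messages in both instances during the first $R$ rounds. By the hypothesis on $\mathcal U$, applied to $I_j$, each of these messages has at most $w_j^C$ bits.

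Now fix the random bits of $\mathcal U$ and all inputs other than $s(u)$. As $s(u)$ varies, the output of $v$ takes at most
$$2^{R(w_0^2+1)(w_j^C+1)}\le2^{w_j^{C+3}}$$
values. So $v$ reproduces the first $w_{j+1}=w_j^{C+4}$ bits of $s(u)$ with probability at most $2^{w_j^{C+3}-w_j^{C+4}}\le1/n_0$. Hence $\Pr(\mathcal E_1)\le\nu^2/n_0=o(1)$.

**Distant secrets:** Let $\mathcal E_2$ be the event that, for some route of $\mathcal R$, the token $t(v_{\ell-1},v_\ell)$ equals the secret of the route. The secret appears only in the input of $v_1$, which is at distance $\ell-2>R$ from $v_{\ell-1}$. It is thus independent of the token. Hence $\Pr(\mathcal E_2)\le\nu^2/\nu^3=o(1)$.

**Every solution triggers one of these events:** Suppose that the output is a solution and that $\mathcal E_1$ does not occur. We define a plan whose order is $\prec$.

Let $v$ be a core node of type $a$. If $v$ is linked to a core node, then $w_{a_1}\le w(v)<w_{a_r+1}$. The first inequality follows from (R1), and the second from (R2) and the failure of $\mathcal E_1$. In that case, let $\gamma(v)$ be the largest $j$ with $w_j\le w(v)$. Otherwise, let $\gamma(v)=a_1$. In both cases $\gamma(v)\in[a_1,a_r]$. By (R2), linked core nodes have equal values.

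By Lemma 6, some route $(v_1,\dots,v_\ell)\in\mathcal R$ is live for this plan. It is increasing, so its inner rules are active. The edges $v_{iT}v_{iT+1}$ join nodes with different values, so they are not linked, and its outer rules are active too. By (R3), the secret is copied along the whole route. Thus $\mathcal E_2$ occurs.

It follows that $\mathcal U$ succeeds on $I$ with probability $o(1)$, a contradiction. Therefore $H(J,r)$ has a $k$-schedule.

**The two terms:** Let $\Lambda=\log^* n$, so that $\log^* J\ge\Lambda-O(1)$. Since $k\le r$, Inequality (2) gives $\log r+\log^* r\ge\Lambda-O(1)$. Either $r>2^\Lambda$ or $\log^* r\le\log^*\Lambda+1$. In both cases,
$$r=\Omega\big(2^{\Lambda-\log^*\Lambda}\big).$$

Since $kr\le k^2f(n)$, Inequality (3) gives $\Lambda\le k+\log^* k+\log^* f(n)+O(1)$. Hence $k=\Omega(1+\Lambda-\log^* f(n))$. By Observation 3.1 we have $k\ge2$, and so
$$r>(k-1)T\ge kT/2=\Omega\big(f(n)\,(1+\Lambda-\log^* f(n))\big).$$
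As $R\ge r/4$, Theorem 3 follows. ∎

*Proof of Corollary 1.* The difference $\log^* N-\log^* f(N)$ is bounded if and only if $f(N)\ge\log^{(d)}N$ for some $d$ and all large $N$. When this holds, we also have $2^{\log^* N}=O(f(N))$, so $\Phi_f=O(f)$ and Theorem 2 gives Item 1. When it fails, $\Phi_f/f$ is unbounded, so Lemma 4 and Theorem 3 with $C=2$ give Item 2. Constants and $\log^*$ are very slow, and for them the second term of $\Phi_f$ dominates. This gives Item 3. ∎

## 6 Conclusion and Further Research

### 6.1 Natural Problems

Theorem 3 shows that a pruning algorithm alone cannot guarantee that both time and message size are preserved. It says nothing about particular problems such as MIS or coloring. As noted in [11], an algorithm whose messages do not depend on the guess may avoid the difficulty. It would be interesting to know whether some classical problem exhibits a gap, or whether one can occur when every input has $O(\log n)$ bits.

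### 6.2 Randomization and Several Parameters

Theorem 2 treats deterministic algorithms that require one parameter. The lower bound carries over to any wider class containing them. We have not determined the cost when the given algorithm is weak Monte-Carlo, or when its message size depends on several guesses at once.
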